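# Is Nonconvex Matrix Recovery Convex in Disguise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted isometry property (RIP) rules out spurious local minima in low-rank matrix recovery only in a range where convex recovery is already exact. This suggests that a benign landscape is a symptom of hidden convexity. We show that it need not be. We construct operators with $O(n)$ measurements and RIP constant $0.96$ for which rank-1 recovery has no spurious local minima, whatever the ground truth, but on which the sum-of-squares hierarchy fails up to degree $\Omega(\log n/\log\log n)$. The failure persists for every weighted trace objective, even one designed for the operator. If the objective is fixed in advance, then the RIP constant can be lowered to $3/4$. Under the exponential time hypothesis, every polynomial-time convex relaxation fails in the same way. If an inverse-polynomial residual is tolerated, then the degree bound rises to $n^{\Omega(1)}$. The proofs rest on a test for spurious local minima that compares norms only within a single plane.

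## 1 Introduction

Local search solves many low-rank problems to global optimality, and the usual explanation is that these problems have *no spurious local minima*. The basic example is the recovery of a matrix $Z=zz^T$, with $z\in\mathbb R^n$, from data $b=\mathcal A(Z)+w$. Here $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear and $w$ is noise. Nonconvex recovery looks for a second-order critical point (zero gradient and positive semidefinite Hessian) of

$$f(x)=\|\mathcal A(xx^T)-b\|^2 .\tag{1}$$

Convex recovery [23] replaces $xx^T$ by a matrix variable. Without noise, it solves

$$\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0,\tag{2}$$

normally with the weight $C=I$. Both methods are analyzed under the same assumption.

**Definition 1 (RIP).** The map $\mathcal A$ satisfies $(2,\delta)$-RIP if, for some $\gamma>0$ and all symmetric $E$ of rank at most 2,
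$$(1-\delta)\|E\|_F^2\le\gamma\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2 .$$

**Theorem 2 (Known guarantees).** *Let $w=0$ and let $\mathcal A$ satisfy $(2,\delta)$-RIP. If $\delta<1/2$, then every second-order critical point of (1) has $xx^T=Z$ [28, 26]. If $\delta<1/\sqrt2$, then $Z$ is the unique solution of (2) with $C=I$ [6].*

Zhang, Josz, Sojoudi and Lavaei [27] showed that the constant $1/2$ cannot be increased. Their counterexamples are invertible, so convex recovery solves all of them. Thus convex recovery can succeed where nonconvex recovery fails.

### 1.1 Convexity in disguise?

The reverse comparison needs care. Replacing $\mathcal A(X)$ by $\mathcal A(SXS^T)$ for an invertible $S$ creates no spurious local minima, but it changes the weight that (2) should use. A fair comparison must let $C$ depend on $\mathcal A$. Moreover, (2) is only the first level of the sum-of-squares hierarchy [19], and every fixed level has polynomial size. This leads to the following question.

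**If an RIP operator has no spurious local minima for any ground truth, must some tractable convex relaxation also recover every ground truth?**

A positive answer would mean that factorization is only a cheaper way to do what convex relaxation can already do. A negative answer needs an operator with $\delta\ge1/\sqrt2$. By [27], its landscape cannot be analyzed through norm preservation alone.

### 1.2 Our results

We answer the question in the negative. Call $\mathcal A$ **benign** if $\|\mathcal A(E)\|\le2\|E\|_F$ on matrices of rank at most 2 and, for *every* $z$ and $w$, every second-order critical point of (1) satisfies
$$\|xx^T-zz^T\|_F\le100\|w\|.$$
In particular, a benign operator has no spurious local minima when $w=0$. Our operators also satisfy an approximate version of this property (Proposition 7), so local search recovers every ground truth in polynomial time. The starting point is elementary.

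**Example 3.** Let $P=I-e_1e_1^T$. Measure the trace and every row except the first:
$$\mathcal A(X)=\left(\operatorname{tr}X,\ \tfrac43PX\right).$$
This operator satisfies $(2,3/4)$-RIP. For every ground truth, every second-order critical point has error at most $14\|w\|$. (Both claims follow from Lemma 11 and Proposition 7.) Now take $Z=e_1e_1^T$. The matrix $P/(n-1)$ is orthogonal to $Z$ and has the same trace, and its measurements differ from those of $Z$ by only $4/(3\sqrt{n-1})$. Noise of this size makes it the unique solution of convex least squares.

Noiseless data or a better weight would repair this example. Our main theorem survives both repairs, as well as higher levels of the hierarchy.

A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$, that is nonnegative on squares. It *satisfies* $\psi=0$ if $\tilde{\mathbb E}[\psi\varphi]=0$ whenever $\deg\psi+\deg\varphi\le D$. The degree-$D$ relaxation is

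$$\text{minimize }\ \langle C,X\rangle+R(X)+\tilde{\mathbb E}g\quad\text{over all }\tilde{\mathbb E}\text{ satisfying }\mathcal A(xx^T)=b,\quad\text{where }X=\tilde{\mathbb E}xx^T.\tag{3}$$

Here $R:\mathbb S^n\to\mathbb R$ is any convex regularizer and $g$ is any even polynomial of degree at most $D$. The ground truth corresponds to evaluation at $z$. Problem (2) is the case $D=2$, $R=g=0$.

**Theorem 4 (Main result).** *There is a constant $c>0$ such that the following holds for infinitely many $n$, with $D=\lfloor c\log n/\log\log n\rfloor$. For every $R$ and $g$, there is an operator $\mathcal A$ with $O(n)$ measurements such that:*

*(a) $\mathcal A$ is benign and satisfies $(2,0.96)$-RIP.*

*(b) For every $C\in\mathbb S^n$ there is a unit vector $z$ for which (3), with $b=\mathcal A(zz^T)$, has a feasible point with $\langle X,zz^T\rangle=0$ whose objective is no larger than that of the ground truth.*

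*If $C$ is fixed before $\mathcal A$, then $0.96$ can be replaced by $3/4$.*

The constant $3/4$ is close to the best possible, since Theorem 2 excludes everything below $1/\sqrt2\approx0.707$.

The failure is not special to sums of squares. Define a *polynomial-time convex method* by two ingredients, given for all rational inputs:

- a weight $C(\mathcal A)$, computable in polynomial time;
- a convex set $\mathcal C(\mathcal A,b)$ of positive semidefinite matrices that contains $xx^T$ whenever $\mathcal A(xx^T)=b$, and over which the infimum of a rational linear function can be computed within $1/8$ in polynomial time.

The method *recovers* a unit vector $z$ if $Z$ minimizes $\langle C,X\rangle$ over $\mathcal C(\mathcal A,\mathcal A(Z))$, and every feasible $X$ with $\langle X,Z\rangle\le1/2$ is worse by at least $2^{-n}$.

**Theorem 5 (All tractable relaxations).** *Under the exponential time hypothesis [17], every polynomial-time convex method fails to recover some unit vector from some benign $(2,0.96)$-RIP operator.*

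With noisy data, the equality constraint must be loosened, for instance to $\tilde{\mathbb E}f\le\eta^2$. The gap then becomes exponential.

**Theorem 6 (Inexact constraints).** *There is a constant $c>0$ such that, for infinitely many $n$, some benign $(2,0.96)$-RIP operator has the following property. For every $C$ there are a unit vector $z$ and a pseudo-expectation of degree at least $n^c$ such that, with $b=\mathcal A(zz^T)$ and $X=\tilde{\mathbb E}xx^T$,*
$$\tilde{\mathbb E}f\le n^{-c},\qquad\langle X,zz^T\rangle=0,\qquad\langle C,X\rangle\le\langle C,zz^T\rangle .$$

These theorems concern rank 1, and the convex failure is worst-case over ground truths. The weight may not depend on $b$, since otherwise one could run local search first and then set $C=-Z$. We do not treat nonlinear regularizers tailored to the operator.

### 1.3 Related work

**Convex versus nonconvex recovery.** The closest result is due to Yalcin, Ma, Lavaei and Sojoudi [25], who give sparse matrix completion instances on which factorization succeeds and the basic semidefinite program fails. Those instances do not satisfy RIP, and the comparison is with one relaxation. McRae and Zhang [21] ask whether the two approaches differ fundamentally in recovery power, prompted by examples that favor convexity. We borrow the phrase "convexity in disguise" from [10].

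**Landscapes beyond RIP.** The norm-preserving argument goes back to [5, 12]. Recent guarantees weaken it for rank-one measurements [20] and for overparameterized distance geometry [9]. Our escape direction is the familiar component of $z$ orthogonal to $x$; see [28, 26]. We use it to analyze a new family of operators that lies outside the reach of convex recovery.

**Sum-of-squares lower bounds.** Lemma 9 is a real, subspace version of known constructions for the best separable state problem [1, 14, 3, 15]. We prove it in the exact form that we need. Lemma 10 starts from the lower bounds for tensor PCA [16, 22] and uses a reweighting idea from [4]. Our contribution is to place such gaps inside an operator on which local search never fails.

### Notation

We write $\mathbb S^n$ for the real symmetric matrices, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. A tuple of measurements has its Euclidean norm. The orthogonal projection onto a subspace $W$ is $\Pi_W$. We often use $\|E\|_*\le\sqrt2\|E\|_F$ for matrices of rank at most 2. All proofs are in the Appendix.

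## 2 Key idea: Compare norms one plane at a time

RIP compares the gain of $\mathcal A$ on any two matrices of rank 2. To escape from a given $x$, we need only compare two specific matrices, both supported on the plane spanned by $x$ and $z$.

Define the *planar distortion* $\theta(\mathcal A)$ as the least $\theta$ such that

$$\|\mathcal A(xu^T+ux^T)\|^2\le\theta\,\|\mathcal A(xx^T-zz^T)\|^2\qquad\text{whenever }z=\alpha x+u,\quad u\perp x.\tag{4}$$

The same definition applies to any quadratic form in place of $\|\mathcal A(\cdot)\|^2$.

**Proposition 7.** *Suppose that $\ell\|E\|_F^2\le\|\mathcal A(E)\|^2\le L\|E\|_F^2$ on matrices of rank at most 2, with $\ell>0$, and that $\theta=\theta(\mathcal A)<2$.*

*(a) Every second-order critical point of (1) satisfies*
$$\|xx^T-zz^T\|_F\le\frac{2\|w\|}{(2-\theta)\sqrt\ell}.$$

*(b) Let $w=0$, $\|z\|=1$ and $\epsilon\le\ell$. If $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\epsilon I$, then*
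$$\|xx^T-zz^T\|_F\le\frac{1+4\sqrt{L/\ell}}{2(2-\theta)\ell}\,\epsilon .$$

In particular, $\mathcal A$ is benign whenever

$$\ell\ge1/20,\qquad L\le4,\qquad\theta\le1.9.\tag{5}$$

Standard local search reaches the points in part (b) in time polynomial in $n$ and $1/\epsilon$ [18].

Within their plane, both matrices in (4) have determinant $-\|x\|^2\|u\|^2$, and the first is traceless. So $\theta$ is small if, on the indefinite matrices of each plane, $\|\mathcal A(E)\|^2$ is close to
$$(\operatorname{tr}E)^2+k\,|\det E|.$$
The coefficient $k$ may vary widely from one plane to another. RIP penalizes this variation, whereas $\theta$ does not.

## 3 A benign operator with many blind spots

We modify Example 3 in two steps. For $Y\in\mathbb S^p$ and $P=I-e_1e_1^T$, write
$$\mathcal B_\omega(Y)=(\operatorname{tr}Y,\ \omega PY).$$

**Step 1: a faint perturbation.** Call a linear map $\mathcal Q:\mathbb S^p\to\mathbb S^p$ *$\varepsilon$-faint* if $\mathcal Q(e_1e_1^T)=0$ and $\|\mathcal Q(Y)\|_F\le\varepsilon\|Y\|_*$ for all $Y$. Set

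$$\mathcal B(Y)=\big(\operatorname{tr}Y,\ \omega P(Y-\mathcal Q(Y))\big).\tag{6}$$

On rank-2 matrices this is almost $\mathcal B_\omega$. However, $\mathcal B(yy^T)=\mathcal B(e_1e_1^T)$ would hold for any $y$ with

$$y\perp e_1,\qquad\|y\|^2=1,\qquad\mathcal Q(yy^T)=yy^T.\tag{7}$$

For $\varepsilon<1$ no such $y$ exists. Section 4 chooses $\mathcal Q$ so that a relaxation cannot detect this.

**Step 2: overlapping copies.** A weight can still favor $e_1$. To prevent this, we place rotated copies of $\mathcal B$, with $\omega=1/3$, in many overlapping subspaces.

Let $p=2^l$, $q=p^2$, $a=q^2$ and $n=ap$. For $j\in\mathbb F_q$ and $i=(i_1,i_2)\in\mathbb F_q^2$, define $s_{j,i}\in\mathbb R^a$ by
$$s_{j,i}(\xi,\eta)=q^{-1}(-1)^{\operatorname{Tr}(j\xi\eta+i_1\xi+i_2\eta)},\qquad\xi,\eta\in\mathbb F_q,$$
where $\operatorname{Tr}$ is the field trace to $\mathbb F_2$. For each $j$ these vectors form an orthonormal basis. For $j\ne j'$, summing first over $\xi$ gives $\langle s_{j,i},s_{j',i'}\rangle^2=1/a$. These are mutually unbiased bases; compare [7].

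Let $O_j$, $j\in\mathbb F_q$, enumerate the $p^2$ signed shifts $e_\xi\mapsto(-1)^{\beta\cdot\xi}e_{\xi+\alpha}$ of $\mathbb R^p$, where $\xi,\alpha,\beta\in\mathbb F_2^l$. For $t=(j,i)$, put
$$U_t=s_{j,i}\otimes O_j\in\mathbb R^{n\times p},$$
which is an isometry. Let $\mathcal U\subset\mathbb S^n$ be the span of all matrices $U_tYU_t^T$. View $X\in\mathbb S^n$ as an $a\times a$ array of $p\times p$ blocks, and let $\bar X$ be the average of its diagonal blocks. Our operator is

$$\mathcal A(X)=\Big(\Pi_{\mathcal U^\perp}X,\ \ \big(\mathcal B(U_t^T(X-I\otimes\bar X)U_t)\big)_t\Big).\tag{8}$$

**Theorem 8.** *Let $\mathcal Q$ be $\varepsilon$-faint, and let $\eta=\varepsilon+1/p$ be sufficiently small. With absolute implied constants:*

*(a) $\theta(\mathcal A)\le\frac53+O(\eta)$, and on matrices of rank at most 2,*
$$\left(\tfrac1{19}-O(\eta)\right)\|E\|_F^2\le\|\mathcal A(E)\|^2\le\left(\tfrac{19}9+O(\eta)\right)\|E\|_F^2 .$$

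*(b) For every $t$ and $Y$, the vector $\mathcal A(U_tYU_t^T)$ is a linear function of $\mathcal B(Y)$, of norm at most $\|\mathcal B(Y)\|$.*

*(c) For every $Y$, the average of $U_tYU_t^T$ over $t$ is $(\operatorname{tr}Y)I/n$.*

For small $\eta$, part (a) gives (5) and $L/\ell\le45$. So $\mathcal A$ is benign and satisfies $(2,0.96)$-RIP. Part (b) copies each collision of $\mathcal B$ to every ground truth $z_t=U_te_1$. Part (c) says that no weight prefers these ground truths to their rivals on average.

## 4 Fooling the relaxations

A *$\Delta$-bounded system* is a list of equations $u^TG_iu=0$ in signs $u\in\{\pm1\}^N$, with each $G_i$ symmetric. Each form involves at most four variables and has integer coefficients of modulus at most $\Delta$, and each variable occurs in at most $\Delta$ equations. The system is *$\gamma$-unsatisfiable* if every sign vector violates at least $\gamma N$ equations.

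**Lemma 9 (Exact collisions).** *Fix $\Delta,\gamma,\varepsilon>0$. Every $\Delta$-bounded system determines an integer $K=\Theta(\sqrt N)$ and a subspace $W\subset\mathbb S^{N^K}$, with $\Pi_W$ rational and computable in time $N^{O(K)}$, such that:*

*(a) For $y=(u/\sqrt N)^{\otimes K}$, each entry of $yy^T-\Pi_W(yy^T)$ is a linear combination of the forms $u^TG_iu$ and $u_\alpha^2-u_\beta^2$, multiplied by monomials of degree $2K-2$.*

*(b) If the system is $\gamma$-unsatisfiable, then $\|\Pi_WY\|_F\le\varepsilon\|Y\|_*$ for all $Y$.*

To use the lemma, let $p$ be the least power of two exceeding $N^K$. Embed $\mathbb R^{N^K}$ as a coordinate subspace of $e_1^\perp\subset\mathbb R^p$, and take $\mathcal Q=\Pi_W$. A solution of the system gives a solution of (7), while a $\gamma$-unsatisfiable system gives an $\varepsilon$-faint map.

**Lemma 10 (Approximate collisions).** *For some $c>0$ and infinitely many powers of two $p$, there are a $p^{-c}$-faint map $\mathcal Q$ and a pseudo-expectation of degree at least $p^c$ in $y\in e_1^\perp$ such that, for $\omega=1/3$,*
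$$\tilde{\mathbb E}\|y\|^2=1,\qquad\tilde{\mathbb E}\|\mathcal B(yy^T-e_1e_1^T)\|^2\le p^{-c}.$$

Theorems 4–6 follow by inserting these maps into Theorem 8.

## 5 Conclusions

The counterexamples of [27] show that convex recovery can succeed in the presence of spurious local minima. We have shown a converse separation. An RIP operator can be free of spurious local minima for every ground truth and still defeat every polynomial-size level of the sum-of-squares hierarchy, with any weight.

The reason is that a relaxation must exclude all rival solutions, while local search need only find a way downhill. A faint perturbation can make the first task hard without affecting the second.

It remains open whether the separation extends to higher rank, or to nonlinear regularizers tailored to the operator.

## Appendix A: Proofs of Main Results

### A.1 Technical lemmas

The first lemma contains the whole landscape calculation.

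**Lemma 11.**

*(a) On matrices of rank at most 2, the ratio $\|\mathcal B_\omega(Y)\|^2/\|Y\|_F^2$ lies in $[\frac1{19},\frac{19}9]$ for $\omega=\frac13$, and in $[0.55,\frac{34}9]$ for $\omega=\frac43$.*

*(b) $\theta(\mathcal B_{4/3})\le9/5$.*

*(c) Let $F_t\in\mathbb R^{p\times n}$ and $Y_t=F_tXF_t^T$. Suppose that $\sum_t\|Y_t\|_F^2\le\|X\|_F^2$ whenever $\operatorname{rank}X\le2$. Then the form*
$$h(X)=\|X\|_F^2+\sum_t\left(\|\mathcal B_{1/3}(Y_t)\|^2-\|Y_t\|_F^2\right)$$
*satisfies $\frac1{19}\|X\|_F^2\le h(X)\le\frac{19}9\|X\|_F^2$ for such $X$, and $\theta(h)\le5/3$.*

*Proof.* (a) The ratio is at most $2+\omega^2$. For the lower bound, take a plane containing the range of $Y$, with an orthonormal basis whose second vector is orthogonal to $e_1$. Let $y_1,y_2$ be the diagonal entries of $Y$ in this basis, and $y_3$ the off-diagonal entry. Then $\|Ye_1\|^2\le y_1^2+y_3^2$, so
$$\|\mathcal B_\omega(Y)\|^2\ge(y_1+y_2)^2+\omega^2(y_2^2+y_3^2).$$
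This is at least $\ell\|Y\|_F^2$ if $\ell\le\min(1,\omega^2/2)$ and $(1-\ell)(1+\omega^2-\ell)\ge1$. Both stated values of $\ell$ qualify.

For (b) and (c), we may assume that $x,u\ne0$ in (4). Identify their plane with $\mathbb R^2$. The two matrices in (4) have the same negative determinant, so we rescale and consider only $X\in\mathbb S^2$ with
$$\det X=-\tfrac12,\qquad\text{and hence}\qquad\|X\|_F^2=(\operatorname{tr}X)^2+1.$$

For $F\in\mathbb R^{p\times2}$, put $Y=FXF^T$, $M=F^TF$ and $M'=F^TPF$. The Cayley–Hamilton theorem for $XM$ gives, for every $2\times2$ matrix $S$,
$$\operatorname{tr}(XMXS)=\operatorname{tr}(MX)\operatorname{tr}(SX)-\det X\cdot\operatorname{tr}(\operatorname{adj}(M)S).$$
Since $M-M'$ has rank at most 1, we have $\operatorname{tr}(\operatorname{adj}(M)M')=\det M+\det M'$. Write $\tau=\operatorname{tr}Y$, $\nu=\operatorname{tr}(PY)$, $d=\det M$ and $\sigma=\det M+\det M'$. Taking $S=M$ and $S=M'$ yields

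$$\|Y\|_F^2=\tau^2+d,\qquad\|PY\|_F^2=\tau\nu+\sigma/2,\qquad\sigma\ge d\ge0.\tag{9}$$

The matrix $Y$ has at most one positive and one negative eigenvalue. Therefore $\nu$ lies between $\min(0,\lambda_{\min}(Y))$ and $\max(0,\lambda_{\max}(Y))$.

(b) Here $F$ is an isometry, so $d=1$. The eigenvalue of $X$ of smaller modulus has modulus at most $1/\sqrt2$, which gives $\tau\nu\ge-|\tau|/\sqrt2$. Hence
$$\|\mathcal B_\omega(Y)\|^2\ge\tau^2-\frac{\omega^2|\tau|}{\sqrt2}+\frac{\omega^2\sigma}2\ge\frac{\omega^2\sigma}2-\frac{\omega^4}8 .$$
For traceless $X$, the value is exactly $\omega^2\sigma/2$. Since $\sigma\ge1$, the ratio is at most $(1-\omega^2/4)^{-1}=9/5$.

(c) The norm bounds follow from (a), because $\|X\|_F^2-\sum_t\|Y_t\|_F^2\ge0$.

Apply (9) to each $F_t$ restricted to the plane, and now write $d=\sum_td_t$ and $\sigma=\sum_t\sigma_t$. These two numbers depend only on the plane. With $s=(\operatorname{tr}X)^2+1-d$, we get
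$$h(X)=s+\frac\sigma{18}+\frac19\sum_t\tau_t\nu_t .$$
The hypothesis gives $\sum_t\tau_t^2\le s$ and $\sum_t\nu_t^2\le\sum_t\|Y_t\|_F^2\le s+d$. Consequently,
$$\frac19\Big|\sum_t\tau_t\nu_t\Big|\le\frac{\sqrt{s(s+d)}}9\le\frac19\Big(2s+\frac{s+d}8\Big)\le\frac14\Big(s+\frac\sigma{18}\Big).$$
Thus $h(X)$ is within a factor $1\pm\frac14$ of $(\operatorname{tr}X)^2+k$, where $k=1-d+\sigma/18$. It is at most $5k/4$ for traceless $X$, and at least $3k/4$ for every $X$. ∎

The second lemma is a standard net argument; compare [8].

**Lemma 12.** *Suppose that $\|\mathcal A(E)\|\le2\|E\|_F$ on matrices of rank at most 2, and let $0<\epsilon<1$. There is a matrix $\Gamma$ with $O(n/\epsilon^2)$ rows such that, on these matrices,*
$$\big|\|\Gamma\mathcal A(E)\|^2-\|\mathcal A(E)\|^2\big|\le\epsilon\|E\|_F^2 .$$

*Proof.* Let $\Gamma$ have $m$ rows and independent $N(0,1/m)$ entries. With $x\vee y=(xy^T+yx^T)/2$, consider the 4-linear form
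$$\langle\mathcal A(x\vee y),(\Gamma^T\Gamma-I)\mathcal A(x'\vee y')\rangle.$$
At fixed unit vectors, its modulus exceeds $\epsilon/4$ with probability at most $2e^{-\Omega(m\epsilon^2)}$. Its norm is at most twice its maximum on a $\frac18$-net of the sphere, and such a net needs at most $17^n$ points. A union bound gives some $\Gamma$ with $m=O(n/\epsilon^2)$ for which the norm is at most $\epsilon/2$. Diagonalizing $E$ bounds the error by $\frac\epsilon2\|E\|_*^2\le\epsilon\|E\|_F^2$. ∎

### A.2 Proof of Proposition 7

Write $z=\alpha x+u$ with $u\perp x$. Put $E=xx^T-zz^T$ and $v=\frac12(1-\alpha^2)x-\alpha u$, so that
$$E+uu^T=xv^T+vx^T.$$
With the residual $r=\mathcal A(E)-w$, we have
$$\langle\nabla f,v\rangle=2\langle r,\mathcal A(xv^T+vx^T)\rangle,\qquad u^T\nabla^2f\,u=2\|\mathcal A(xu^T+ux^T)\|^2+4\langle r,\mathcal A(uu^T)\rangle .$$
Combining these with (4) gives

$$u^T\nabla^2f\,u-2\langle\nabla f,v\rangle\le-2(2-\theta)\|\mathcal A(E)\|^2+4\|w\|\|\mathcal A(E)\|.\tag{10}$$

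The left side is nonnegative at a second-order critical point, which proves (a).

For (b), note that $-\ell\le z^T\nabla^2f\,z\le12L\|x\|^2-4\ell$. Hence $\|x\|\ge\frac12\sqrt{\ell/L}$. Also,
$$\|E\|_F^2=\|xv^T+vx^T\|_F^2+\|u\|^4,$$
so $\|u\|^2\le\|E\|_F$ and $\|v\|\le\|E\|_F/\|x\|$. Now (10) yields
$$2(2-\theta)\ell\|E\|_F^2\le\epsilon\big(1+4\sqrt{L/\ell}\big)\|E\|_F.\qquad∎$$

### A.3 Proof of Theorem 8

Write $X_t=U_t^TXU_t$ and $X_t^\circ=X_t-O_j^T\bar XO_j$. The second part of (8) is $(\mathcal B(X_t^\circ))_t$.

(a) The maps $\Pi_\star X=I\otimes\bar X$ and $\Pi_jX=\sum_iU_{j,i}X_{j,i}U_{j,i}^T$ are orthogonal projections. We have $\Pi_j\Pi_\star=\Pi_\star$, and unbiasedness gives $\Pi_j\Pi_{j'}=\Pi_\star$ for $j\ne j'$. Hence $\Pi_{\mathcal U}=\Pi_\star+\sum_j(\Pi_j-\Pi_\star)$, and

$$\|\Pi_{\mathcal U^\perp}X\|_F^2=\|X\|_F^2-\sum_t\|X_t\|_F^2+(q-1)a\|\bar X\|_F^2.\tag{11}$$

Let $X$ have rank at most 2 and $\|X\|_F=1$. Diagonalizing $X$ shows that $\|\bar X\|_*\le\|X\|_*/a\le\sqrt2/a$. So the last term of (11) is at most $2/q$, and $\sum_t\|X_t\|_F^2\le1+2/q$. Lemma 11(c) therefore applies to $Y_t=X_t/\sqrt{1+2/q}$.

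We replace $\mathcal B(X_t^\circ)$ successively by $\mathcal B(X_t)$, $\mathcal B_{1/3}(X_t)$ and $\mathcal B_{1/3}(Y_t)$. In the Euclidean norm over all $qa$ indices $t$, the three changes are
$$O(\sqrt{qa}\,\|\bar X\|_*)=O(1/p),\qquad O(\varepsilon),\qquad O(1/q).$$
The final tuple has norm $O(1)$. Together with (11), this gives $\|\mathcal A(X)\|^2=h(X)+O(\eta)$. Since $h(X)\ge1/19$, the relative error is also $O(\eta)$. Lemma 11(c) now gives (a).

(b) Let $X=U_tYU_t^T$ with $t=(j,i)$. Then $\Pi_{\mathcal U^\perp}X=0$, and for $t'=(j',i')$,
$$X_{t'}^\circ=\left(\langle s_t,s_{t'}\rangle^2-1/a\right)O_{j'}^TO_jYO_j^TO_{j'}.$$
This is zero if $j'\ne j$, and equals $(\mathbf 1_{i=i'}-1/a)Y$ if $j'=j$. Thus $\mathcal A(X)$ consists of multiples of $\mathcal B(Y)$, and its squared norm is $(1-1/a)\|\mathcal B(Y)\|^2$.

(c) Averaging over $i$ gives $(I/a)\otimes O_jYO_j^T$. Averaging over the signs $\beta$ removes the off-diagonal entries of $Y$, and averaging over the shifts $\alpha$ equalizes the diagonal ones. ∎

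### A.4 Proof of Lemma 9

Implied constants in this proof depend only on $\Delta,\gamma,\varepsilon$.

**Construction.** Identify $\mathbb C^N\otimes\mathbb C^N$ with the $N\times N$ matrices. Let $H$ be the projection onto traceless diagonal matrices plus $\sum_i\operatorname{vec}(G_i)\operatorname{vec}(G_i)^T$. Then $H\succeq0$, $\|H\|=O(1)$, and the range of $H$ consists of symmetric matrices.

Let $V$ be the space of symmetric tensors in $(\mathbb C^N)^{\otimes k}$ that are annihilated by $H$ acting on the first two factors. On two copies of $(\mathbb C^N)^{\otimes k}$, define the projection
$$S=\prod_{h=1}^k\tfrac12(I+\mathrm{swap}_h),$$
where $\mathrm{swap}_h$ exchanges the $h$th factors of the two copies. Put $K=kr$ and
$$W=\{Y\in\mathbb S^{N^K}:\ \operatorname{range}Y\subset V^{\otimes r},\ \ S^{\otimes r}\operatorname{vec}Y=\operatorname{vec}Y\}.$$
We choose $k=\Theta(\sqrt N)$ and $r=O(1)$ below.

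The linear equations that define $W$ are rational. At $Y=yy^T$, the symmetry equations hold identically. The remaining ones are entries of $H(u\otimes u)$ multiplied by monomials. This proves (a). We prove (b) in three steps.

**Step 1: a small gap.** For a complex unit vector $u$, let $\mu=N^{-1}\sum_\alpha u_\alpha^2$ and
$$\rho=\langle u\otimes u,H(u\otimes u)\rangle=\sum_\alpha|u_\alpha^2-\mu|^2+\sum_i|u^TG_iu|^2 .$$
We claim that $\rho=\Omega(1/N)$.

Change the phase of $u$ so that $\mu\ge0$. Set $v=\sqrt Nu$, and fix a small constant $\zeta>0$. If $\sum_\alpha|v_\alpha^2-N\mu|^2>\zeta^2N$, then we are done. Otherwise the average of $|v_\alpha^2-N\mu|$ is at most $\zeta$. Since the average of $|v_\alpha|^2$ is 1, the average of $|v_\alpha^2-1|$ is at most $2\zeta$. So all but $2\sqrt\zeta N$ coordinates lie within $\sqrt\zeta$ of $\pm1$.

Round $v$ to a sign vector. At least $(\gamma-2\Delta\sqrt\zeta)N$ violated equations avoid the exceptional coordinates. By integrality, each of them has $|v^TG_iv|\ge1-O(\sqrt\zeta)$. For small $\zeta$, this proves the claim. It follows that

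$$\|u\|_\infty^4\le\sum_\alpha|u_\alpha|^4\le\rho+1/N=O(\rho).\tag{12}$$

**Step 2: a constant gap.** Let $\psi=u^{\otimes k}$ and $\mathcal N=\sum_{h<h'}H_{hh'}$, where $H_{hh'}$ acts on factors $h$ and $h'$. With $J=\binom k2$, we have $\langle\psi,\mathcal N\psi\rangle=J\rho$.

In the expansion of $\|\mathcal N\psi\|^2$, two disjoint pairs contribute $\rho^2$, and two equal pairs contribute $O(\rho)$. Two pairs that share one index contribute
$$\sup_{\|v\|=1}|\langle v\otimes u,H(u\otimes u)\rangle|^2\le\rho\sup_{\|v\|=1}\langle v\otimes u,H(v\otimes u)\rangle=O(\rho\|u\|_\infty^2)=O(\rho^{3/2}).$$
Here we used Cauchy–Schwarz, then $\Delta$-boundedness, then (12). Hence
$$\|\mathcal N\psi\|^2\le J^2\rho^2+O(kJ\rho^{3/2}+J\rho)\le2J^2\rho^2,$$
provided that $k$ is a large enough multiple of $\sqrt N$. Since $V\subset\ker\mathcal N$, we have $J\rho\le\|\Pi_{V^\perp}\psi\|\|\mathcal N\psi\|$. Therefore $\|\Pi_V\psi\|^2\le1/2$.

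**Step 3: amplification.** By Banach's theorem [2], a symmetric tensor attains its largest overlap with unit product vectors at some $u^{\otimes k}$. So every unit $x\in V$ has squared overlap at most $1/2$ with every unit product vector.

The product test of Harrow and Montanaro [14, Theorem 1] states that a unit vector whose squared overlap with every unit product vector is at most $21/32$ satisfies
$$\langle x\otimes x,S(x\otimes x)\rangle\le\lambda:=501/512 .$$

As in [14], this bound tensorizes. Each factor of $S$ is a positive multiple of the average of $\phi\phi^*\otimes\phi\phi^*$ over the complex unit sphere. So the left side equals $\|Tx\|_{L^4}^4$ for a linear map $T$ into a function space. Suppose that a second such map satisfies $\|T'x'\|_{L^4}^4\le\lambda'\|x'\|^4$ on a space with orthonormal basis $(e'_h)$. For $x=\sum_hx_h\otimes e'_h$ with $x_h\in V$,
$$\|(T\otimes T')x\|_{L^4}^4\le\lambda'\Big\|\sum_h|Tx_h|^2\Big\|_{L^2}^2\le\lambda'\Big(\sum_h\|Tx_h\|_{L^4}^2\Big)^2\le\lambda\lambda'\|x\|^4 .$$
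By induction, $\|S^{\otimes r}(x\otimes x)\|^2\le\lambda^r$ for unit $x\in V^{\otimes r}$.

Let $Y'\in W$. A unit eigenvector $x$ with nonzero eigenvalue lies in $V^{\otimes r}$, so
$$|x^TY'x|=|\langle S^{\otimes r}(x\otimes x),\operatorname{vec}Y'\rangle|\le\lambda^{r/2}\|Y'\|_F .$$
Choose $r$ with $\lambda^{r/2}\le\varepsilon$. Duality between the spectral and nuclear norms gives (b). ∎

### A.5 Proof of Lemma 10

We use the following lower bound for tensor PCA [16, 22]. For every small $\epsilon>0$, a random $N\times N\times N$ tensor admits, with high probability, a pseudo-expectation of degree $N^{\Omega(\epsilon)}$ that satisfies $\|v\|^2=1$ and gives its cubic form a value of at least $N^{3/4-\epsilon}$. The true trilinear norm of the tensor is $O(\sqrt N)$.

After rescaling, we obtain a bilinear map $T:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ with $\|T(v,v')\|\le\|v\|\|v'\|$. By Cauchy–Schwarz, the polynomial $\xi=\|T(v,v)\|^2$ has $\tilde{\mathbb E}_0\xi\ge N^{1/4}$, for a pseudo-expectation $\tilde{\mathbb E}_0$ of degree $D_0=N^{\Omega(1)}$ on the sphere.

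We first concentrate $\xi$, following [4]. Let $J=\lfloor D_0/10\rfloor$ and $r_j=\tilde{\mathbb E}_0\xi^{j+1}/\tilde{\mathbb E}_0\xi^j$ for $0\le j\le J$. These ratios are nondecreasing by Cauchy–Schwarz. They lie in $[N^{1/4},N^3]$, because $N^3\|v\|^4-\xi$ is a sum of squares. So some $j<J$ has $r_{j+1}/r_j\le N^{3/J}$. Define
$$\tilde{\mathbb E}\varphi=\tilde{\mathbb E}_0[\xi^j\varphi]/\tilde{\mathbb E}_0\xi^j,\qquad\tau=r_j^{-1/4}\le N^{-1/16},\qquad u=\tau^2T(v,v).$$
Then $\tilde{\mathbb E}$ has degree at least $D_0/2$, and
$$\tilde{\mathbb E}\|u\|^2=1,\qquad\tilde{\mathbb E}(\|u\|^2-1)^2=O\!\left(\frac{\log N}{J}\right).$$

Take a power of two $p=\Theta(N^2)$, and embed the following cubic function of $v$ in $e_1^\perp$:
$$y=(y_1,y_2,y_3)=(1+2\tau)^{-1/2}\left(u,\ \sqrt\tau\,u\otimes v,\ \sqrt\tau\,v\right).$$
It has $\tilde{\mathbb E}\|y\|^2=1$. Given $Y\in\mathbb S^p$, use its $(2,3)$ block to form the $N\times N$ matrix whose $i$th row is
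$$\tau\sum_{\alpha,\beta}Y_{(i,\alpha),\beta}\,T(e_\alpha,e_\beta).$$
Let $\mathcal Q(Y)$ be the symmetric part of this matrix, placed in the $(1,1)$ block.

For any real vector $y'$, the bound on $T$ gives $\|\mathcal Q(y'y'^T)\|_F\le\tau\|y'_2\|\|y'_3\|$. So $\mathcal Q$ is $\tau$-faint. For our $y$, however, $\mathcal Q(yy^T)$ equals the block $y_1y_1^T$ identically. Hence
$$\tilde{\mathbb E}\|\mathcal B(yy^T-e_1e_1^T)\|^2=\tilde{\mathbb E}(\|y\|^2-1)^2+\tfrac19\tilde{\mathbb E}(\|y\|^4-\|y_1\|^4)=O\!\left(\frac{\log N}J+\tau\right).$$
This is $p^{-\Omega(1)}$, and the induced pseudo-expectation in $y$ has degree $p^{\Omega(1)}$. ∎

### A.6 Proofs of Theorems 4, 5 and 6

Fix $\varepsilon$ to be a sufficiently small absolute constant. Put $z_t=U_te_1$ and $Z_t=z_tz_t^T$. Suppose that $\operatorname{tr}Y=1$ and $Ye_1=0$. By Theorem 8(c), the matrices $X^{(t)}=U_tYU_t^T$ satisfy

$$\langle X^{(t)},Z_t\rangle=0,\qquad\sum_t(X^{(t)}-Z_t)=0.\tag{13}$$

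**Proof of Theorem 4.** Draw $\kappa N$ random parity equations $u_\alpha u_\beta=\pm u_{\alpha'}u_{\beta'}$, where $\kappa$ is a large constant. By [13, 24], with high probability some pseudo-expectation of degree $\Omega(N)$ satisfies all of them, together with $u_\alpha^2=1$. By a Chernoff and union bound, with high probability every sign vector violates at least $40\%$ of them.

Delete the equations that contain a variable occurring more than $\Delta$ times. For a large constant $\Delta$, Markov's inequality shows that this removes at most $10\%$ of the equations with probability at least $1/2$. We obtain a $\Delta$-bounded, $\Omega(1)$-unsatisfiable system that the pseudo-expectation still satisfies.

Apply Lemma 9 and form the operator (8). Then $\log n=\Theta(\sqrt N\log N)$. By Lemma 9(a), substituting $y=(u/\sqrt N)^{\otimes K}$ gives a pseudo-expectation that satisfies (7) and has degree
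$$\Omega(N/K)=\Omega(\log n/\log\log n).$$
By Theorem 8(b), the vector $x=U_ty$ then satisfies $\mathcal A(xx^T)=\mathcal A(Z_t)$ in the same sense, for every $t$.

Compose $\mathcal A$ with the matrix of Lemma 12, using a small constant $\epsilon$. This leaves $O(n)$ measurements and preserves all these equations. By Theorem 8(a), it also preserves (5) and $L/\ell\le45$. So (a) holds for $\mathcal A$ and for every rotated operator $X\mapsto\mathcal A(O^TXO)$.

It remains to choose the orthogonal matrix $O$. With $Y=\tilde{\mathbb E}yy^T$, set
$$\Phi(O)=\sum_t\left[R(OX^{(t)}O^T)-R(OZ_tO^T)+\tilde{\mathbb E}g(OU_ty)-g(Oz_t)\right].$$
Average over Haar measure. Each $X^{(t)}$ is a convex combination of rank-1 projections, so the $R$ terms have nonpositive average by convexity. The average of $g(Ox)$ is a polynomial in $\|x\|^2$, and $\tilde{\mathbb E}$ satisfies $\|y\|^2=1$, so the $g$ terms have average zero. We may therefore fix $O$ with $\Phi(O)\le0$.

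For any $C$, equation (13) gives $\sum_t\langle C,O(X^{(t)}-Z_t)O^T\rangle=0$. Hence, for some $t$, the feasible point $x=OU_ty$ has objective no larger than that of $z=Oz_t$. This proves (b).

If $C$ is fixed in advance, absorb it into $R$, and use (6) with $\omega=4/3$ and $n=p$ in place of (8). Lemma 11(a,b) gives $\theta\le9/5+O(\varepsilon)$ and $L/\ell\le6.87+O(\varepsilon)$. After applying Lemma 12, we still have (5) and $L/\ell\le7$, which is $(2,3/4)$-RIP. The same rotation argument applies to the single ground truth $e_1$. ∎

**Proof of Theorem 5.** By Dinur's PCP theorem [11], in the form given in [1], a 3-SAT formula with $M$ clauses reduces in polynomial time to a bounded-occurrence 2-out-of-4-SAT instance on $N=M\operatorname{polylog}M$ variables. The instance is satisfiable if the formula is. Otherwise, every assignment violates a constant fraction of its clauses.

Each clause has the form $(\pm u_\alpha\pm u_\beta\pm u_{\alpha'}\pm u_{\beta'})^2=0$. We thus obtain a $\Delta$-bounded system that is either satisfiable or $\gamma$-unsatisfiable, for absolute constants $\Delta$ and $\gamma$. Build the rational operator (8) from Lemma 9. It has $n=2^{O(\sqrt N\log N)}$.

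Suppose that some polynomial-time convex method recovers every unit vector from every benign $(2,0.96)$-RIP operator. With $C=C(\mathcal A)$, consider
$$v_t=\inf\left\{2^n\langle C,X-Z_t\rangle+\langle X,Z_t\rangle:\ X\in\mathcal C(\mathcal A,\mathcal A(Z_t))\right\}.$$

If the formula is unsatisfiable, then $\mathcal A$ is benign and satisfies $(2,0.96)$-RIP by Theorem 8(a). The definition of recovery then gives $v_t\ge1/2$ for every $t$.

If the formula is satisfiable, then (7) has a real solution $y$. The proofs of Theorem 8(b,c) do not use faintness. So $\mathcal C(\mathcal A,\mathcal A(Z_t))$ contains $U_tyy^TU_t^T$, and (13) gives $v_t\le0$ for some $t$.

Computing all $qa\le n^2$ values within $1/8$ therefore decides the formula in time $\operatorname{poly}(n)=2^{o(M)}$. By the sparsification lemma [17], this contradicts the exponential time hypothesis. ∎

**Proof of Theorem 6.** Insert the map of Lemma 10 into (8), so that $n=p^5$. By Theorem 8(a), the operator is benign and satisfies $(2,0.96)$-RIP. Given $C$, apply (13) with $Y=\tilde{\mathbb E}yy^T$ to find $t$ such that $\langle C,X^{(t)}\rangle\le\langle C,Z_t\rangle$. Take $z=z_t$ and $x=U_ty$. Then $\langle X,zz^T\rangle=0$, and Theorem 8(b) gives
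$$\tilde{\mathbb E}f\le\tilde{\mathbb E}\|\mathcal B(yy^T-e_1e_1^T)\|^2=n^{-\Omega(1)}.\qquad∎$$
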